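# Delay Minimal Policies in $K$-User Energy Harvesting Gaussian Broadcast Channels and Their Fast Computation

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study offline delay minimization in a $K$-user Gaussian broadcast channel whose transmitter harvests energy at $M$ known instants. The battery is unlimited, the noise variances are distinct, and all data is present at time zero. Earlier work treats the sum delay of two users and locates the optimal policy by a grid search. We determine the unique optimal policy for every $K$ and all positive delay weights, in terms of the solution of $K$ explicit equations. For the sum delay, the users served at any time are consecutive in order of strength, and at most $2K-1$ such groups occur. We then compute a feasible policy within $\epsilon$ of the minimum sum delay in $(M+K)^{1+o(1)}$ real arithmetic operations, provided that $1/\epsilon$, the numerical range of the input and the inverse feasibility margin are polynomial in $M+K$. For arbitrary positive weights, the number of operations is linear in $M$, polynomial in $K$, and logarithmic in a common bound on the problem size and these three quantities.**

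## I. Introduction

We study a transmitter that runs on harvested energy and has a backlog of data for each of $K$ receivers. The goal is to minimize the total time that the bits wait in their queues. Offline scheduling with harvested energy was first developed for completion time and throughput, in single-user channels [1], [2] and in broadcast channels with two [3] or more [4] users. Delay minimization for one user is treated in [5] in continuous time, and in [6] for a slotted fading channel.

Reference [7], by Fu, Arafa, Ulukus and Chen, is the closest work. It minimizes the sum delay of two users; see also the journal version [8]. Its main theorem computes the energy multipliers once the mode of operation and the two optimal data multipliers are given. The data multipliers are sought on a two-dimensional grid, which has order $\epsilon^{-2}$ points at mesh $\epsilon$, and the resulting error is not bounded. Weighted delays are set aside. We know of no solution for more than two users.

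In this paper, we strengthen that theorem in two ways, keeping its assumptions of an unlimited battery and initially available data.

- Theorem 1 gives the optimal policy for any number of users with distinct noise variances and any positive weights. No mode of operation has to be supplied.
- Theorem 2 computes the data multipliers, and returns an exactly feasible policy within $\epsilon$ of the optimum. Its cost is polynomial in $K$ and $\log(1/\epsilon)$. For the sum delay, the cost is *almost linear* in $M+K$ when the numerical parameters are polynomially bounded, although there are $MK$ pairs of a user and an epoch.

Finally, we relate our methods to earlier ones. Lemma 1 is the marginal utility argument of Tse [9], written in terms of the energy price. Rule (8) is directional water-filling as in [2], [5], [7], and (9) is a level-set formula of the kind used for polymatroids [10]. The cells below form a power diagram, as in [11]. Lemma 6 is a lattice comparison in the style of [12], and restarting a shooting method at intermediate points goes back to [13]. Our main new step is a recursion that restricts the users and the energy arrivals to short ranges at the same time, with controlled error.

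## II. System Model

Energy $E_m>0$ arrives at time $t_m$, where $0=t_0<\dots<t_{M-1}$. We put $t_M=\infty$, $A_m=\sum_{l<m}E_l$ and $E=A_M$. User $k$ has data $B_k>0$, weight $w_k>0$ and noise variance $N_k$, where $0<N_1<\dots<N_K$. Let $N_0=0$ and $a_k=N_k-N_{k-1}$. Logarithms are natural, and the factor $1/2$ in the capacity formula is absorbed into the unit of data.

Superposition coding with power layers $0=z_0\le\dots\le z_K$ achieves the capacity region [14]. The rates, and the least power that supports them, are

$$r_k=\int_{z_{k-1}}^{z_k}\frac{dz}{N_k+z},\qquad g(r)=z_K=\sum_{k=1}^K a_k\left(e^{r_k+\dots+r_K}-1\right).\tag{1}$$

The function $g$ is increasing and strictly convex. A policy $r(t)\ge0$ is *causal* if $\int_0^{t_m}g(r(t))\,dt\le A_m$ for $1\le m\le M$. The problem is

$$D^*=\min_{r\ \text{causal}}\ D(r)\triangleq\sum_k w_k\int_0^\infty t\,r_k(t)\,dt\quad\text{s.t.}\quad\int_0^\infty r_k(t)\,dt=B_k\ \ \forall k.\tag{2}$$

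Since $g(r)>\sum_kN_kr_k$ for $r\ne0$, feasibility requires
$$\gamma\triangleq1-\frac1E\sum_kN_kB_k>0,$$
which we assume throughout. This condition is also sufficient. Given $0\le B'\le(1+\gamma/2)B$, wait until $t_{M-1}$ and serve the users one by one at rate $\gamma/2$. This delivers $B'$ with energy at most $(1+\gamma/2)^2(1-\gamma)E\le E$, and with delay at most
$$\bar D\triangleq2\Big(t_{M-1}+\frac3\gamma\sum_kB_k\Big)\sum_kw_kB_k.$$

We count arithmetic operations, comparisons, square roots and logarithms of real numbers at unit cost. Let $n=M+K$. For a tolerance $\epsilon>0$, let $Q\ge16$ be an upper bound on $n$, $t_{M-1}$, $E$, $1/\gamma$, $1/\epsilon$, and on all $a_k$, $B_k$, $w_k$ and their reciprocals.

## III. Minimum Delay Policy

For data multipliers $\nu\in\mathbb R^K$ and a *price floor* $y\ge0$, let $\Phi_y(\nu)$ be the supremum over causal policies of

$$\mathcal L(r)=\int_0^\infty\Big[\sum_k(\nu_k-w_kt)r_k(t)-y\,g(r(t))\Big]dt.\tag{3}$$

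Problem (2) corresponds to $y=0$, and positive floors are used in the algorithms. With $\nu_0=w_0=0$, define for $t\ge0$ and $\lambda>0$

$$\psi(t,\lambda)=\max_{0\le k\le K}(\nu_k-w_kt-N_k\lambda),\qquad p_\lambda(t)=\frac{\psi(t,\lambda)}\lambda.\tag{4}$$

Let the *cell* $C_k$ be the set of $(t,\lambda)$ at which $k$ attains the maximum. The cells are convex polygons with disjoint interiors.

**Lemma 1** *Fix $t$. Every $r\ge0$, with $p=g(r)$, satisfies*
$$\sum_k(\nu_k-w_kt)r_k-yp\le\int_y^\infty\min\{p,p_\lambda(t)\}\,d\lambda.\tag{5}$$
*For positive $\mu\ge y$, the rates*
$$r_k=\int_\mu^\infty\mathbf 1\{(t,\lambda)\in C_k\}\,\frac{d\lambda}\lambda\tag{6}$$
*have power $p_\mu(t)$ and give equality.*

**Proof:** For $z\ge0$, let $V(z)=\max_{k\ge1}(\nu_k-w_kt)^+/(N_k+z)$. By (1), the left side of (5) is at most $\int_0^p(V(z)-y)^+dz$. This equals the right side, because $V(z)>\lambda$ if and only if $z<p_\lambda(t)$.

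Now lower $\lambda$ from $\infty$ to $\mu$. Then $z=p_\lambda(t)$ rises continuously from $0$ to $p_\mu(t)$, and the cells are met in increasing order of $k$. In $C_k$, $k\ge1$, we have $N_k+z=(\nu_k-w_kt)/\lambda$, so $dz/(N_k+z)=-d\lambda/\lambda$. Hence (6) is a layering of the form (1). On layer $k$, $(\nu_k-w_kt)/(N_k+z)=\lambda=V(z)\ge y$, which gives equality. ■

### A. Finding the Energy Price $\lambda(t)$

For $0\le m<l\le M$, let
$$H_{m,l}(\lambda)=\int_{t_m}^{t_l}p_\lambda(t)\,dt-(A_l-A_m).\tag{7}$$
The integral is continuous in $\lambda$, strictly decreasing while positive, and zero for large $\lambda$. Either it diverges as $\lambda\downarrow0$, or $\psi$ vanishes for all $t\ge t_m$. Let $\ell_{m,l}$ be the unique root of $H_{m,l}$ in the first case, and $0$ in the second.

Starting from $m_1=0$, and until $M$ is reached, put
$$\lambda_i^c=\max_{l>m_i}\ell_{m_i,l},\qquad m_{i+1}=\text{the largest maximizing }l.\tag{8}$$
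On the *block* $[t_{m_i},t_{m_{i+1}})$, set $\lambda(t)=\max\{\lambda_i^c,y\}$. Let $r^{\nu,y}$ be the policy (6) with $\mu=\lambda(t)$. It is silent on a block with $\lambda_i^c=0$.

**Lemma 2** *The policy $r^{\nu,y}$ is causal and maximizes (3). Moreover,*
$$\Phi_y(\nu)=\int_y^\infty\min_{0\le m\le M}u_m(\lambda)\,d\lambda,\qquad u_m(\lambda)\triangleq A_m+\int_{t_m}^\infty p_\lambda(t)\,dt.\tag{9}$$
*Let $\tau(\lambda)=t_m$ for the largest minimizing $m$. The data delivered to user $k$ is*
$$b_k(\nu,y)=\int_y^\infty\int_{\tau(\lambda)}^\infty\mathbf 1\{(t,\lambda)\in C_k\}\,dt\,\frac{d\lambda}\lambda.\tag{10}$$

**Proof:** We use only two properties of the blocks:

- (B1) The prices $\lambda_i^c=\ell_{m_i,m_{i+1}}$ strictly decrease.
- (B2) $\ell_{m_i,l}\le\lambda_i^c$ for $m_i<l\le m_{i+1}$.

Property (B2) is immediate. For (B1), a block of price zero is the last one. If $\lambda_{i+1}^c\ge\lambda_i^c>0$, then $H_{m_i,m_{i+2}}(\lambda_i^c)\ge0$, contrary to the choice of $m_{i+1}$.

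By (B2), the policy is causal. Let $p(t)$ be its power. Fix $\lambda>y$, and let $t_m$ be the start of the first block with $\lambda_i^c\le\lambda$, with $m=M$ if there is none. Before $t_m$, we have $p\le p_\lambda$, and exactly $A_m$ is spent. After $t_m$, we have $p\ge p_\lambda$. Thus $\int\min\{p,p_\lambda\}\,dt=u_m(\lambda)$.

On the other hand, the power $p'$ of any causal policy satisfies
$$\int_0^\infty\min\{p',p_\lambda\}\,dt\le u_l(\lambda)\quad\text{for every }l.\tag{11}$$
So $m$ is a minimizer, and Lemma 1 gives optimality and (9). Since $u_m-u_l=H_{m,l}$, the minimizer is unique for all but finitely many $\lambda$. For these $\lambda$, the conditions $t\ge\tau(\lambda)$ and $\lambda(t)\le\lambda$ coincide, which gives (10). ■

**Lemma 3** *For $y\ge0$, $\Phi_y$ is convex and continuously differentiable, with gradient $b(\cdot,y)$. Let $y>0$, $\|\nu\|_\infty\le\rho$ and $c=4(K+1)^2(\rho+2)/(y\,w_{\min}a_{\min})$. Then, in the Euclidean norm,*
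$$\Phi_y(\nu+d)\le\Phi_y(\nu)+b(\nu,y)\cdot d+c|d|^2\quad\text{for }|d|\le2,\tag{12}$$
*and $b(\cdot,y)$ is $4c$-Lipschitz on this box.*

**Proof:** As a supremum of affine functions, $\Phi_y$ is convex, and $b$ is a subgradient. Differentiability follows once $b$ is shown to be continuous.

At a given $\nu$, the inner integral in (10) is continuous in $\nu$ for all but finitely many $\lambda$. It vanishes for $\lambda>\|\nu\|_\infty/N_1$. Also, $\int_{\tau(\lambda)}^\infty\psi\,dt\le\lambda u_M=\lambda E$, and $\psi$ falls in $t$ with slope at least $w_{\min}$ while it is positive. Hence the inner integral is at most $\sqrt{2\lambda E/w_{\min}}$. Dominated convergence gives continuity.

To prove (12), bound the minimum in (9) at $\nu+d$ by using the minimizer for $\nu$:
$$\Phi_y(\nu+d)-\Phi_y(\nu)\le\int_y^\infty\int_{\tau(\lambda)}^\infty(\psi_{\nu+d}-\psi_\nu)\,dt\,\frac{d\lambda}\lambda.$$
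On $C_k$, the integrand exceeds $d_k$ by at most $2|d|$, where $d_0=0$. The excess is zero unless $t\le(\rho+2)/w_{\min}$ and two of the affine functions in (4) are within $2|d|$ of each other. For each $t$, the latter confines $\lambda$ to a set of measure at most $2(K+1)^2|d|/a_{\min}$. This gives (12).

Finally, let $s=|\nu'-\nu|\le1$, and let $e$ be a unit vector. By convexity,
$$\Phi_y(\nu'+se)\ge\Phi_y(\nu)+b(\nu,y)\cdot(\nu'-\nu)+s\,b(\nu',y)\cdot e.$$
Comparing with (12) yields $(b(\nu',y)-b(\nu,y))\cdot e\le4cs$. Longer segments are handled by subdivision. ■

We can now state the characterization.

**Theorem 1** *Let $\gamma>0$. For every $K$ and all positive weights, the equations $b(\nu,0)=B$ have a solution. For any solution $\nu^*$, the policy $r^{\nu^*,0}$ given by (6) and (8) is the optimal policy of (2), which is unique up to a null set of times. Furthermore,*
$$D^*=\max_\nu\{\nu\cdot B-\Phi_0(\nu)\}.$$

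**Proof:** The policies constructed in Section II show that
$$\Phi_y(\nu)\ge\nu\cdot B'-\bar D-yE\quad\text{for }0\le B'\le(1+\gamma/2)B.\tag{13}$$
As $B$ is interior to this box, $\Phi_0(\nu)-\nu\cdot B$ is coercive. By Lemma 3, its minimizers are exactly the solutions of $b(\nu,0)=B$. On feasible policies, $\mathcal L=\nu^*\cdot B-D$. Lemma 2 therefore gives optimality and the formula for $D^*$.

Let $p$ be the power of $r^{\nu^*,0}$, and let $r'$ be another optimal policy, with power $p'$. Then (11) is tight at the minimizing index for almost every $\lambda$. This forces $p'\ge p_\lambda$ almost everywhere after $\tau(\lambda)$, and hence $p'\ge p$. On the blocks of positive price, $p$ spends all available energy, so $p'=p$ there. Inside a block of price zero, every $\nu_k^*-w_kt$ is negative, so $r'=0$ there. Thus all optimal policies have the same power. Applying this to the midpoint of two of them, strict convexity of $g$ shows that they coincide. ■

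### B. Modes of Operation

Suppose that all $w_k=1$, and put $T(\lambda)=\max_{0\le k\le K}(\nu_k-N_k\lambda)$. Then $\psi=(T(\lambda)-t)^+$. We write $\log^+x=\log\max\{x,1\}$.

**Lemma 4** *For the sum delay, let $\eta_k=(\nu^*_{k+1}-\nu^*_k)/a_{k+1}$ for $0\le k<K$, let $\eta_K=0$, and let $T_k=\nu_k^*-N_k\eta_k$. The cut-off prices $\eta_k$ strictly decrease, the cut-off times $T_k$ strictly increase, and, wherever $\lambda(t)>0$,*
$$r_k(t)=\log^+\frac{\min\{\eta_{k-1},(\nu_k^*-t)/N_k\}}{\max\{\eta_k,\lambda(t)\}}.\tag{14}$$
*When the power is positive, user $k$ is served if and only if $T_k>t$ and $\eta_{k-1}>\lambda(t)$. The served users are therefore consecutive, and at most $2K-1$ nonempty sets of them occur.*

**Proof:** Since $b_k>0$, each line $\nu_k^*-N_k\lambda$ attains $T(\lambda)$ on an interval of positive length. By the order of the slopes, this interval is $[\eta_k,\eta_{k-1}]$. This gives both orderings, and (6) becomes (14).

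At positive power, $\{\lambda>\lambda(t):T(\lambda)>t\}$ is a nonempty interval. It meets $(\eta_k,\eta_{k-1})$ exactly under the two stated conditions. As $\lambda(t)$ is nonincreasing, the smallest and the largest served index are both nondecreasing in $t$. Each can increase at most $K-1$ times. ■

For two users, $\eta_1$ and $T_1$ are the thresholds $\lambda_{th}$ and $t_{th}$ of [7].

### C. Inexact Multipliers

The next lemma shows how accurately the multipliers are needed, for any positive weights. Define
$$R=\frac{4(\bar D+E)}{\gamma B_{\min}},\qquad\xi=\min\Big\{\frac{\gamma B_{\min}}8,\frac\epsilon{4KR}\Big\},\qquad y_0=\min\Big\{1,\frac\epsilon{2E}\Big\}.$$
These numbers and their reciprocals are $Q^{O(1)}$. The algorithms aim at the enlarged demands $\hat B_k=B_k+\xi$.

**Lemma 5** *Let $\nu\ge0$ and $b=b(\nu,y_0)$. If $b_k\le B_k+2\xi$ for all $k$, then $\nu\in[0,R]^K$. If also $b\ge B$, then the rates $(B_k/b_k)\,r_k^{\nu,y_0}$ are feasible for (2), with delay at most $D^*+\epsilon$.*

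**Proof:** We have $\Phi_{y_0}(\nu)\le\nu\cdot b\le(1+\gamma/4)\,\nu\cdot B$. Together with (13), this gives $\nu\cdot B\le4(\bar D+E)/\gamma$, which proves the first claim. Comparing the values of (3) at $r^{\nu,y_0}$ and at the optimal policy gives
$$D(r^{\nu,y_0})\le D^*+\nu\cdot(b-B)+y_0E\le D^*+\epsilon.$$
Scaling the rates down preserves causality and does not increase the delay. ■

## IV. Iterative Solution

**Theorem 2** *Let $\gamma>0$, and let $n$, $Q$ and the cost model be as in Section II. A feasible policy for (2) with delay at most $D^*+\epsilon$ can be computed deterministically within the following numbers of operations.*

*(a) For arbitrary positive weights: $MK^{O(1)}\log Q$.*

*(b) For the sum delay: $nK(\log Q)^{O(1)}$, and also $n^{1+1/h}(\log Q)^{O(h)}$ for every integer $1\le h\le\log Q$. In particular,*
$$n\cdot2^{O(\sqrt{\log n\,\log\log Q})}(\log Q)^{O(1)}$$
*operations suffice. This is $n^{1+o(1)}$ whenever $\log Q=n^{o(1)}$.*

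All implied constants are absolute. We prove (a) in Section IV-A and (b) in the remaining subsections.

### A. Arbitrary Weights

We first evaluate $b(\nu,y_0)$ by pooling adjacent violators [15]. Add the epochs one at a time as blocks. While the last two blocks, with index ranges $[m,l]$ and $[l,q]$, satisfy $\ell_{m,l}\le\ell_{l,q}$, merge them. The final blocks satisfy (B1).

Merging preserves (B2). Indeed, the new price $\mu=\ell_{m,q}$ lies between the two old ones, and the case $\mu=0$ is trivial. For $m<l'\le l$, we have $\ell_{m,l'}\le\ell_{m,l}\le\mu$. For $l<l'<q$,
$$-H_{m,l'}(\mu)=H_{l',q}(\mu)\ge H_{l',q}(\ell_{l,q})=-H_{l,l'}(\ell_{l,q})\ge0.$$

This procedure computes $O(M)$ roots. Each $\lambda H_{m,l}(\lambda)$ is piecewise quadratic with $K^{O(1)}$ pieces. The data delivered in a block is an elementary integral of $1/\lambda$ over a polygon. Hence one evaluation costs $MK^{O(1)}$.

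By (13), $f(\nu)=\Phi_{y_0}(\nu)-\nu\cdot\hat B$ has a global minimizer. There $b=\hat B>0$, so $\nu>0$, and Lemma 5 places it in $[0,R]^K$. For a convex function of oscillation $F$ on a cube, the ellipsoid method queries a point of the cube within $\delta$ of the minimum value after $O(K^2\log(KF/\delta))$ gradient evaluations, with $O(K^2)$ further operations for each [16]. Here $F=Q^{O(1)}$, because $b_k\le E/N_1$.

At such a point, (12) gives $|\nabla f|\le\max\{2\sqrt{c\delta},2\delta\}$, since otherwise a gradient step would lower $f$ by more than $\delta$. So within $O(K^2\log Q)$ evaluations we meet a point with $|b-\hat B|\le\xi$. Lemma 5 completes the proof of (a). ■

### B. Paths and Subproblems

From now on $w_k=1$. A *window* is a range $W=[m,m']$ of indices in $\{0,\dots,M\}$. Let $\iota_W(T,\lambda)$ be the largest minimizer over $l\in W$ of
$$A_l+\frac{((T-t_l)^+)^2}{2\lambda},\tag{15}$$
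and let $v_W(T,\lambda)=(T-t_{\iota_W})^+/\lambda$. We use two facts.

- (W1) The index $\iota_W$ is nondecreasing in $T$ and nonincreasing in $\lambda$. This holds because, for $l<l'$, term $l$ minus term $l'$ is a constant plus $\lambda^{-1}\int_{t_l}^{t_{l'}}(T-t)^+dt$.
- (W2) If $W'\subseteq W$ contains $\iota_W(T,\lambda)$, then $v_{W'}=v_W$ at that point. If $W'$ is an initial segment of $W$, then $\iota_{W'}\le\iota_W$, and so $v_{W'}\ge v_W$ everywhere.

A *path* on users $i,\dots,j$ consists of $\nu_i\ge0$ and prices $\eta_i\ge\dots\ge\eta_j\ge y_0$. Its other multipliers are $\nu_k=\nu_{k-1}+a_k\eta_{k-1}$. Thus a path is determined by its multipliers and its *end price* $\eta_j$. We view it as the polygonal curve
$$T=\nu_k-N_k\lambda,\qquad\eta_k\le\lambda\le\eta_{k-1},\quad i<k\le j,$$
with corners $P_k=(\nu_k-N_k\eta_k,\eta_k)$. Along the curve, $\lambda$ falls and $T$ rises, so $\iota_W$ is nondecreasing.

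Put $\kappa=\xi N_1/(2R)$ and $\Delta=\sum_k\hat B_k/\kappa$. The *load* of user $k$, $i<k\le j$, in the window $W$ is
$$\beta_k=\int_{\eta_k}^{\eta_{k-1}}\big[v_W(\nu_k-N_k\lambda,\lambda)+\kappa\big]\,d\lambda.\tag{16}$$
The term $\kappa$ keeps the integrand positive across gaps in transmission. By (10),
$$\beta_k=b_k+\kappa(\eta_{k-1}-\eta_k),\tag{17}$$
where $b$ refers to an auxiliary system with users $i,\dots,j$ and floor $\eta_j$. That system starts at time $t_m$ and receives $E_m,\dots,E_{m'-1}$ at their original times. If $m'<M$, it also receives at $t_{m'}$ an amount too large to be exhausted for the multipliers under consideration. User $0$ stands for the zero function in (4), and $b=0$ if $m=M$.

The following comparison does not depend on how quickly errors grow along a path.

**Lemma 6** *Consider two paths on the same users, with $\nu_i=\nu_i'$ and $\eta_j\le\eta_j'$. Suppose that their loads in a common window satisfy $\beta_k\le\beta_k'+\delta$ for all $k$, where $\delta\ge0$. Then $\nu_k\le\nu_k'+KN_K\delta/\kappa$ for all $k$.*

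**Proof:** Lowering $\eta_j'$ to $\eta_j$ only raises $\beta_j'$, so assume that the end prices agree. The multipliers of a path are a concave function of $N_k$, with slopes at least the end price. Hence the coordinatewise minimum $\underline\nu$ of $\nu$ and $\nu'$ is also a path with this end price. Let $d=\nu-\underline\nu\ge0$, so that $d_i=0$.

If $d_k>0$, then $\underline\nu_k=\nu_k'$, and the price interval of user $k$ in $\underline\nu$ contains that in $\nu'$. So $\underline\beta_k\ge\beta_k'\ge\beta_k-\delta$. Now use (17), the monotonicity of the gradient $b$, summation by parts, and the Cauchy–Schwarz inequality:
$$K\delta\max_kd_k\ge\sum_kd_k(\beta_k-\underline\beta_k)\ge\kappa\sum_k\frac{(d_k-d_{k-1})^2}{a_k}\ge\frac\kappa{N_K}\max_kd_k^2.\qquad■$$

A *subproblem* $S=(i,j,W,x,y)$, with $x\ge0$ and $y\ge y_0$, asks for a path with $\nu_i=x$, $\eta_j=y$ and $\beta_k=\hat B_k$ for $i<k\le j$. Its *size* is $\max\{j-i,m'-m\}$. The *residual* of a path is $\max_k|\beta_k-\hat B_k|$.

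All prices and multipliers below are $Q^{O(1)}$, as verified in Section IV-D. The integrand of (16) is then $Q^{O(1)}$. By (17) and Lemma 3, whose constant does not involve the energies, the loads are $Q^{O(1)}$-Lipschitz in the multipliers and the end price.

We write $O_Q(\delta)$ for a quantity of magnitude at most $Q^{O(1)}\delta$. Distances between paths refer to their multipliers, and $\delta$ is always below a suitable fixed negative power of $Q$.

**Lemma 7** *Every subproblem $S$ has a unique solution $\nu^S$, whose prices lie in $[y,y+\Delta]$. Moreover:*

*(i) A path whose residual, $|\nu_i-x|$ and $|\eta_j-y|$ are at most $\delta$ is within $O_Q(\delta)$ of $\nu^S$.*

*(ii) A vector with $\nu_i=x$ that is within $\delta$ of $\nu^S$ is a path with end price $y$ and residual $O_Q(\delta)$.*

**Proof:** Temporarily set $v_W=0$ for all real $\lambda<y$. Given $\eta_i$, the equations $\beta_k=\hat B_k$ determine $\eta_{i+1},\dots,\eta_j$ successively. The dependence is continuous, because the loads are continuous and the integrand is at least $\kappa$. Also $0<\eta_i-\eta_j\le\Delta$. So some $\eta_i\in[y,y+\Delta]$ gives $\eta_j=y$. Uniqueness follows from Lemma 6.

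On a path of residual at most $\delta$, the bound on the integrand gives $\eta_{k-1}-\eta_k\ge Q^{-O(1)}$. Changes of size $\delta$ in the multipliers or the end price therefore leave it a path, and change its loads by $O_Q(\delta)$. This proves (ii). For (i), reset $\nu_i$ to $x$ and $\eta_j$ to $y$, and apply Lemma 6 in both directions. ■

A *shot* in $S$ continues a given path from a corner $P_{k-1}$. For $l=k,\dots,j$, it sets $\nu_l=\nu_{l-1}+a_l\eta_{l-1}$ and chooses $\eta_l\in[y,\eta_{l-1}]$ with $|\beta_l-\hat B_l|\le\delta$. If even $\eta_l=y$ gives $\beta_l<\hat B_l$, it takes $\eta_l=y$ instead. The shot is *low* if $\eta_j=y$, and *high* otherwise.

**Lemma 8** *In a subproblem of size $s$, computing $\iota_W$ and the loads along a given path, or performing a shot, takes $O(s\log(Q/\delta))$ operations.*

**Proof:** Let $l^+$ be the first index in $W$ with $t_{l^+}\ge T$. Let $\tilde l$ be the largest minimizer of $A_l+(T-t_l)^2/(2\lambda)$ over $l\in W\setminus\{M\}$. Then $\iota_W=l^+$ if $A_{l^+}$ is at most this minimum, and $\iota_W=\tilde l$ otherwise. A candidate that does not exist is omitted.

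The index $\tilde l$ minimizes the affine functions $\lambda A_l-Tt_l+t_l^2/2$ of $(T,\lambda)$. Their lower envelope is a planar subdivision into convex polygons, which can be built in $O(s\log(s+1))$ operations [17]. Along a path, a larger index gains strictly on every smaller one, so each polygon is visited at most once. Its exit point is found by binary search, and the path then enters the incident polygon of largest index. The index $l^+$ is also nondecreasing.

Thus a path has $O(s)$ pieces on which the user, $\tilde l$ and $l^+$ are fixed. On each piece, the two candidates are compared by solving a quadratic equation, and (16) is a combination of linear and logarithmic terms. In a shot, each $\eta_l$ is found by bisection within the last piece traversed for user $l$. ■

### C. The Recursion

Fix $h$ and let $\sigma=\lceil n^{1/h}\rceil$. Algorithm 1 solves a subproblem of size at most $\sigma^d$ to accuracy $\delta_d$. It solves a short initial part for a trial end price $z$, and uses one shot to decide whether $z$ should rise or fall. Each *phase*, meaning one pass through the outer loop, disposes of many users or of many energy arrivals.

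**Algorithm 1** Solve$_d(S)$, where $S=(i,j,W,x,y)$ and $W=[m,m']$

```
if d = 0 then find the one unknown multiplier by bisection and return
s ← σ^(d−1);  δ ← δ_(d−1)
while i < j do
    j' ← min{j, i+s};  W' ← [m, min{m', m+s}]
    For a price z, define
        ν^z  = Solve_(d−1)(i, j', W', x, z), with corners P_k
        k(z) = least k in (i, j'] with ι_W(P_k) ∉ W', or j' if none
    z⁻ ← y;  z⁺ ← y + Δ
    while z⁺ − z⁻ > δ do
        z ← (z⁻ + z⁺)/2
        Shoot in the current S from the corner P_(k(z)−1) of ν^z
        if the shot is low then z⁻ ← z else z⁺ ← z
    end while
    Choose z in {z⁻, z⁺} with the smaller k(z);  k ← k(z)
    Output ν^z_(i+1), ..., ν^z_k
    if k < j' then m ← m + s + 1
    i ← k;  x ← ν^z_k
end while
```

The base case is valid because, by (17) and convexity, the single load is strictly increasing in the single unknown multiplier.

**Lemma 9** *Suppose that the recursive calls are accurate to within $\delta$, and that a phase replaces $S$ by $S'$. Then the multipliers output in that phase are within $O_Q(\delta)$ of those of $\nu^S$. If users remain, $\nu^{S'}$ is within $O_Q(\delta)$ of $\nu^S$ on them.*

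**Proof:** By Lemma 7(ii), each $\nu^z$ is a path with residual $O_Q(\delta)$ in $W'$. We first show that the bisection maintains
$$\begin{aligned}\nu_l^{z^-}&\le\nu_l^S+O_Q(\delta)&&\text{for }l\le k(z^-),\\ \nu_l^{z^+}&\ge\nu_l^S-O_Q(\delta)&&\text{for }l\le k(z^+).\end{aligned}\tag{18}$$

For $z=y$, extend $\nu^z$ to user $j$ with all further prices equal to $y$. By (W2), its loads in $W$ are at most $\hat B_l+O_Q(\delta)$, so Lemma 6 gives the first line. For $z=y+\Delta$, every price of $\nu^z$ is at least the corresponding price of $\nu^S$, which gives the second line.

For a tested $z$, (W1) and (W2) show that users $i<l<k(z)$ have the same loads in $W$ as in $W'$. The shot keeps the multipliers up to and including $k(z)$. A low shot thus yields a path with end price $y$ and loads at most $\hat B_l+O_Q(\delta)$. A high shot yields a path with end price above $y$ and loads at least $\hat B_l-O_Q(\delta)$. In both cases, Lemma 6 gives the required line of (18).

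At the end, $z^+-z^-\le\delta$, so $\nu^{z^-}$ and $\nu^{z^+}$ are within $O_Q(\delta)$ by Lemma 7(i). With (18), this proves the first claim.

For the second claim, consider the tail of $\nu^S$ on users $k,\dots,j$. Its first multiplier is within $O_Q(\delta)$ of the new $x$. By Lemma 7(i), it suffices to show that its residual in the new window is $O_Q(\delta)$. If the window is unchanged, this residual is zero.

Otherwise, the new window is $W\setminus W'$, and it contains the index $\iota_W$ at the corner $P_k$ of $\nu^z$. We claim that
$$\eta_k^S\le\eta_k^z+O_Q(\delta).\tag{19}$$
Suppose that $\eta_k^S>\eta_k^z$. Truncate both paths at user $k$, and give both the end price $\eta_k^z$. By the first claim and Lipschitz continuity, their loads for user $k$ in $W$ differ by $O_Q(\delta)$. The load for $\nu^z$ is at most $\hat B_k+O_Q(\delta)$, by (W2). The load for $\nu^S$ is at least $\hat B_k+\kappa(\eta_k^S-\eta_k^z)$. This proves (19).

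Every point $(T,\lambda)$ of the tail satisfies $T\ge\nu_k^S-N_k\lambda$. Hence, if
$$\lambda\le\eta_k^z-|\nu_k^S-\nu_k^z|/N_k,$$
then $T\ge\nu_k^z-N_k\eta_k^z$. By (W1), the index $\iota_W(T,\lambda)$ is then at least the index at $P_k$, so it belongs to the new window. By (W2) and (19), changing the window alters the integrand of (16) only on a price interval of length $O_Q(\delta)$. The residual is therefore $O_Q(\delta)$. ■

### D. Proof of Theorem 2(b)

We run Solve$_h$ on $S=(0,K,[0,M],0,y_0)$.

*Phases.* A phase with $k=j'$ either advances $i$ by $s$ or ends the call. A phase with $k<j'$ advances $m$ by $s+1$. So each call has at most $2\sigma$ phases. Every phase advances $i$, so there are also at most $K$.

*Accuracy and ranges.* Lemma 9 compares each phase with the exact solution of that phase's own subproblem. The errors of successive phases therefore add. As $\sigma\le Q$, we may take $\delta_d=Q^{c_1}\delta_{d-1}$ for an absolute constant $c_1$. Choose $\delta_h=Q^{-c_2}$, with $c_2$ a sufficiently large absolute constant.

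A call at level $d$ has $y\le y_0+(h-d)\Delta$. The prices of its exact solution are at most $y+\Delta$, and those of its output are at most $y+\Delta+1$. Shots only lower prices. By induction along the execution, all prices are at most $\bar\lambda=y_0+(h+1)\Delta+1$. The relation $\nu_k=\nu_{k-1}+a_k\eta_{k-1}$ then gives $0\le\nu_k\le N_k\bar\lambda$. These bounds are $Q^{O(1)}$ uniformly in $h\le\log Q$, as assumed above.

*The policy.* By Lemma 7(ii), the final output is a path with residual at most $\xi/2$. By (17), $b_k(\nu,y_0)\le B_k+2\xi$, so Lemma 5 gives $\nu_1\le R$. Hence
$$\kappa(\eta_{k-1}-\eta_k)\le\kappa\eta_0=\kappa\nu_1/N_1\le\xi/2,$$
and (17) gives $b_k(\nu,y_0)\ge B_k$. Lemma 5 now yields a feasible policy with delay at most $D^*+\epsilon$. One more application of Lemma 8 computes $b$ and $\tau(\lambda)$, and thus $\lambda(t)$. The policy is (14) with the computed multipliers and $\eta_K=y_0$, scaled by $B_k/b_k$. It is described by $O(n)$ numbers.

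*Cost.* Since $\delta_0=Q^{-O(h)}$, each phase makes at most $L=O(h\log Q)$ recursive calls and shots. By Lemma 8, the cost $G_d$ at level $d$ satisfies
$$G_0=(\log Q)^{O(1)},\qquad G_d\le2\sigma L\left(G_{d-1}+\sigma^d(\log Q)^{O(1)}\right).$$
As $h\le\log Q$ and $\sigma\le2n^{1/h}$,
$$G_h\le\sigma^{h+1}(\log Q)^{O(h)}\le n^{1+1/h}(\log Q)^{O(h)}.$$
For $h=1$, the bound of $K$ phases gives $nK(\log Q)^{O(1)}$. The choice $h=\lceil\sqrt{\log n/\log\log Q}\,\rceil$ gives the remaining bound. ■

## V. Numerical Example

We illustrate Theorem 1 and Lemma 4 with a sum delay instance chosen to have an exact solution. Let $N=(1,2,3)$, and let energies $32/3$ and $8$ arrive at times $0$ and $9$. The demands are
$$B_1=10\log\tfrac52-6,\qquad B_2=14\log\tfrac43+5\log\tfrac54-3,\qquad B_3=7\log2-3,$$
or about $3.163$, $2.143$ and $1.852$.

For $\nu=(10,14,16)$, the cut-off prices are $\eta_1=4$ and $\eta_2=2$. Rule (8) gives $\lambda(t)=3$ before time $9$ and $\lambda(t)=1$ afterwards. The policy (14) is as follows.

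| Time | Power | $r_1$ | $r_2$ | $r_3$ |
|---|---|---|---|---|
| $[0,6)$ | $(8-t)/3$ | $\log\frac{10-t}4$ | $\log\frac43$ | $0$ |
| $[6,8)$ | $(8-t)/3$ | $0$ | $\log\frac{14-t}6$ | $0$ |
| $[8,9)$ | $0$ | $0$ | $0$ | $0$ |
| $[9,10)$ | $13-t$ | $0$ | $\log\frac{14-t}4$ | $\log2$ |
| $[10,13)$ | $13-t$ | $0$ | $0$ | $\log\frac{16-t}3$ |

The rates integrate to $B$, so the policy is optimal by Theorem 1. Its sum delay is about $34.49$. The served set moves through $\{1,2\}$, $\{2\}$, $\{2,3\}$ and $\{3\}$, and the middle user receives data on both sides of the gap.

## VI. Conclusion

We determined the offline delay minimal policy of an energy harvesting Gaussian broadcast channel for any number of users with distinct noise variances and any positive weights, assuming an unlimited battery and initially available data. We replaced the grid search over multipliers by algorithms that return feasible policies with a guaranteed delay error. For the sum delay and polynomially bounded numerical parameters, the number of real arithmetic operations is almost linear in the input size. We leave open whether this bound extends to unequal weights, finite batteries or data arrivals.
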